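# Energy-driven Optimizers for Instance-optimal Embedding Evolution on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Training an embedding table calls for a separate step size at each node, because popularity is long-tailed, and for sharing updates between related nodes. The SEvo optimizer of Xu et al. supplies both by smoothing Adam's update over a graph. We show that this composition can diverge on a strongly convex quadratic, and then determine how well the two ingredients can be combined. Our method, **En**ergy-driven Embedding **Evo**lution (EnEvo), replaces a node's second moment by the energy that the smoothed updates have dissipated around it. On every weighted graph and every gradient sequence, its regret against bounded smooth embeddings is within a universal constant of the empirical Rademacher complexity. No optimizer can beat that benchmark, even if it knows all gradients in advance up to sign. The constant does not depend on the graph, the embedding dimension or the horizon. As a consequence, we determine the minimax sample complexity on every graph and under every popularity distribution, provided each sampled node is expected to appear at least once.

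## 1 Introduction

A recommender system sees a few items constantly and most items rarely. There are two standard responses. Adaptive optimizers [2, 3, 4] let each embedding choose its own step size. Graph methods [9, 12] let a rarely seen node learn from its neighbors. Xu et al. [1] combine the two inside the optimizer. Their Structure-aware Embedding Evolution (SEvo) updates the table by
$$\mathbf E_{t+1}=\mathbf E_t-\eta_t\,\mathbf P\,\Delta_t, \tag{1}$$
where $\mathbf P$ is a positive definite graph filter and $\Delta_t$ is the variation proposed by a base optimizer. Their best results use AdamW, whereas their convergence theorem covers gradient descent only.

This leaves a basic question. *How much can an optimizer gain from a graph and from adaptivity together, and which optimizer gains all of it?*

The natural preconditioners are a nonnegative diagonal plus a multiple of the graph Laplacian. They are not closed under multiplication, so they fall outside the general theory of adaptive preconditioning [5, 6]. The natural goal is regret bounded by the empirical Rademacher complexity. Foster, Rakhlin and Sridharan [7] showed that this is the best possible sequence-dependent bound, and asked when it can be attained, with what constant, and how efficiently. A constant factor is classical for a cube and for an ellipsoid. Bounded smooth embeddings form the intersection of two such sets, whose axes are unrelated.

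We attain a constant factor on this intersection by a local rule. View the gradient as a current injected into the graph, and view each node's inverse step size as a conductance to ground. The smoothed variation is the resulting voltage. Each node then raises its conductance by the energy dissipated in its ground wire and in its share of the incident edges.

Our contributions are as follows. **1)** Smoothing Adam's variation can diverge whenever the filter is not diagonally dominant. This covers the default SEvo filter on every unweighted graph of minimum degree at least two (Theorem 1). **2)** EnEvo is optimal up to a universal constant on every graph and gradient sequence, and it can be run using only Laplacian-type linear solves (Theorem 2, the main result). **3)** The minimax excess risk under a given popularity distribution equals an explicit effective-resistance quantity up to universal constants. EnEvo attains it without knowing the distribution (Theorem 3). **4)** The result depends on the smoothness penalty coming from a graph. For general positive semidefinite penalties, no algorithm attains a constant (Proposition 2).

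## 2 Energy-driven Embedding Evolution

We fix the setting, derive the update, and state its guarantees. All proofs are in Appendix A.

### 2.1 Preliminaries

**Notations.** The graph has nodes $1,\dots,n$, symmetric weights $w_{ij}\ge0$, no self-loops, degrees $d_i=\sum_jw_{ij}$ and Laplacian $\mathbf L$. A matrix $\mathbf X\in\mathbb R^{n\times d}$ has rows $x_i$, and $|\cdot|$ denotes their Euclidean norm. We write $\langle\mathbf X,\mathbf Y\rangle=\operatorname{Tr}(\mathbf X^\top\mathbf Y)$ and $\mathbf M[\mathbf X]=\langle\mathbf X,\mathbf M\mathbf X\rangle$.

**Smoothness.** Let $\mathcal J(\mathbf X)=\mathbf L[\mathbf X]=\sum_{i<j}w_{ij}|x_i-x_j|^2$. Given radii $r_i>0$, the bounded smooth embeddings are
$$\mathcal K=\{\mathbf X:\ |x_i|\le r_i\text{ for all }i,\ \ \mathcal J(\mathbf X)\le1\}.$$
Any other smoothness budget can be absorbed into the weights. The normalized smoothness used in [1] is $\mathcal J$ after dividing row $i$ by $\sqrt{d_i}$, which only changes the radii. We write $\|\cdot\|_{\mathcal K}$ for the norm with unit ball $\mathcal K$, and $\|\cdot\|_*$ for its dual.

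**Benchmarks.** At step $t$ the optimizer outputs $\mathbf E_t$. It then meets a convex loss $\mathcal L_t:\mathbb R^{n\times d}\to\mathbb R$ and receives a subgradient $\mathbf G_t$ at $\mathbf E_t$. Its regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\mathcal L_t(\mathbf E_t)-\min_{\mathbf U\in\mathcal K}\sum_{t\le T}\mathcal L_t(\mathbf U).$$
For a preconditioner $\mathbf M=\operatorname{diag}(h)+\lambda\mathbf L$ with parameters $h,\lambda\ge0$, put $|\mathbf M|=\sum_ir_i^2h_i+\lambda$. Then
$$\mathbf M[\mathbf X]\le|\mathbf M|\,\|\mathbf X\|_{\mathcal K}^2. \tag{2}$$
With independent uniform signs $\xi_t$, define
$$\mathcal B=\inf_{h>0,\ \lambda\ge0}\Big(|\mathbf M|\sum_{t\le T}\mathbf M^{-1}[\mathbf G_t]\Big)^{1/2},\qquad \mathcal R=\mathbb E_\xi\Big\|\sum_{t\le T}\xi_t\mathbf G_t\Big\|_*.$$
The quantity $\mathcal B$ is the standard regret bound of preconditioned gradient descent when all $n$ step sizes and the smoothing strength are tuned in hindsight. The quantity $\mathcal R$ is the empirical Rademacher complexity of $\mathcal K$.

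### 2.2 Methodology

Positive definiteness of $\mathbf P$ keeps $\mathbf P\Delta_t$ aligned with $\Delta_t$. This is the property called *direction-aware* in [1]. It does not keep $\mathbf P\Delta_t$ aligned with the gradient, and the misalignment can persist forever.

**Theorem 1.** *Suppose that $P_{ii}<\sum_{j\ne i}|P_{ij}|$ for some $i$. There is a strongly convex quadratic on $\mathbb R^n$ with the following property. Let $\Delta_t$ in (1) be Adam's variation, with exact gradients, no weight decay, any $\beta_1,\beta_2\in[0,1)$ and any stabilizing constant. For all bounded positive step sizes with $\sum_t\eta_t=\infty$, the loss tends to infinity from a nonempty open set of initial points.*

*The hypothesis holds for the default filter of [1] (three layers, $\beta=0.99$) whenever all degrees are positive and $w_{ij}\le d_i/2$ for all $i,j$.*

We make two changes. First, the smoothing should take the step sizes into account. If node $i$ proposes the variation $g_i/h_i$, we weight it by $h_i$ in the graph regularization problem of [1, 12]:
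$$\mathbf Y=\operatorname*{argmin}_{\mathbf X}\ \sum_ih_i|x_i-g_i/h_i|^2+\lambda\mathcal J(\mathbf X)=\mathbf M^{-1}\mathbf G. \tag{3}$$
The result is at least as smooth as the proposal, and it is aligned with the gradient.

Second, the step sizes should take the smoothing into account. We update them by the *energy rule*
$$h_i\leftarrow h_i+h_i|y_i|^2+\frac\lambda2\sum_jw_{ij}|y_i-y_j|^2,\qquad \lambda\leftarrow\lambda+\mathbf M[\mathbf Y], \tag{4}$$
where all right-hand sides use the old values. Without edges, this reads $h_i\leftarrow h_i+|g_i|^2/h_i$, a form of AdaGrad. With edges, a node may receive no gradient at all and still see its step size shrink.

We state the algorithm for unit radii. Equal radii reduce to this case by scaling. General radii reduce to it by the fixed linear change of variables in Lemma 6.

> **Algorithm 1 (EnEvo).** Fix $\varepsilon>0$. Set $h_i=\varepsilon/n$, $\lambda=\varepsilon$ and $\mathbf E_1=0$. Throughout, $\mathbf M=\operatorname{diag}(h)+\lambda\mathbf L$, with initial value $\mathbf M_0$. On receiving $\mathbf G_t$:
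>
> **Update the preconditioner.** Set $\nu=1$. While $\nu>0$:
> - let $s=\min\{\sqrt\nu,\ 1/\|\mathbf M^{-1}\mathbf G_t\|_{\mathcal K}\}$, with $1/0=\infty$, and let $\mathbf Y=s\mathbf M^{-1}\mathbf G_t$;
> - apply (4) and set $\nu\leftarrow\nu-s^2$.
>
> Call the resulting preconditioner $\mathbf M_t$.
>
> **Update the embedding**, using one of two versions throughout.
> - *(Projected.)* Let $\mathbf E_{t+1}=\operatorname{argmin}_{\mathbf X\in\mathcal K}\ \langle\mathbf G_t,\mathbf X\rangle+\frac14\mathbf M_t[\mathbf X-\mathbf E_t]$.
> - *(Projection-free.)* Maintain $\mathbf N=\operatorname{diag}(h')+\lambda'\mathbf L$, initially $\mathbf M_0$. Add $\mathbf M_t-\mathbf M_{t-1}$ to $\mathbf N$ and compute $\mathbf X=-\mathbf N^{-1}\sum_{u\le t}\mathbf G_u$. While $\|\mathbf X\|_{\mathcal K}>\sqrt2$, double each $h_i'$ with $|x_i|^2>2$, double $\lambda'$ if $\mathcal J(\mathbf X)>2$, and recompute $\mathbf X$. Then let $\mathbf E_{t+1}=\mathbf X$.

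The first loop splits an unusually large gradient into pieces. When $\mathbf M^{-1}\mathbf G_t\in\mathcal K$, it is a single application of (3) and (4).

### 2.3 Convergence Analysis

**Theorem 2.** *The following hold for every weighted graph, all radii, and all $d$, $T$ and $\varepsilon>0$.*

*(a) For all convex losses, even if chosen adaptively, both versions of EnEvo satisfy*
$$\mathrm{Reg}_T\le\max\{8\varepsilon,\ 600\,\mathcal B\}.$$

*(b) Every gradient sequence satisfies $\mathcal R\le\mathcal B\le60\,\mathcal R$.*

*(c) For every sequence $\mathbf G_1,\dots,\mathbf G_T$ and every algorithm, there are signs $\xi_t$ such that its expected regret on the losses $\xi_t\langle\mathbf G_t,\cdot\rangle$ is at least $\mathcal R$.*

*(d) The projection-free version solves at most $2T+O\big(n\log(2n+nT\mathcal B/\varepsilon)\big)$ linear systems. All of them are symmetric and diagonally dominant.*

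*For equal radii, the constants $600$ and $60$ improve to $100$ and $10$, and the systems have the sparsity pattern of the graph.*

Neither benchmark changes when gradients change sign. Parts (a)–(c) therefore say that EnEvo is within a constant of an optimizer designed for the very sequence at hand, up to signs. The parameter $\varepsilon$ can be made negligible, since it enters the cost only logarithmically. No bound on the gradients and no learning rate are needed. Each linear system can be solved to high accuracy in nearly linear time [21].

**Remark 1.** Standard arguments bound the regret by a multiple of the total dissipated energy. The main step is to show that this energy is $O(\mathcal B)$. We build a dual solution from the optimizer's own variations. To keep it bounded, each node continually shrinks its past contributions. Neighbors shrink at different rates, which creates an error on every edge. The edge term in (4) pays for that error.

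The energy rule also removes the divergence of Theorem 1 without convexity, in a simplified form that needs one solve per step.

**Proposition 1.** *Take unit radii. Let $\mathcal L$ be bounded below with a Lipschitz gradient, and let $\eta>0$ be arbitrary. At each step put $\mathbf G_t=\nabla\mathcal L(\mathbf E_t)$ and*
$$\mathbf Y=\frac{\mathbf M^{-1}\mathbf G_t}{\max\{1,\|\mathbf M^{-1}\mathbf G_t\|_{\mathcal K}\}},\qquad\mathbf E_{t+1}=\mathbf E_t-\eta\mathbf Y,$$
*and then apply (4). Then $\sum_t\|\mathbf G_t\|_F^2<\infty$. In particular, $\min_{t\le T}\|\mathbf G_t\|_F^2=O(1/T)$.*

### 2.4 Learning under Unknown Popularity

We now turn to sparse gradients. A sample is a node $i$, drawn from a popularity distribution $p$, together with a random convex 1-Lipschitz loss $\ell:\mathbb R^d\to\mathbb R$. The law of $\ell$ given $i$ is arbitrary. The risk is $F(\mathbf X)=\mathbb E\,\ell(x_i)$, and the excess risk is $F(\mathbf X)-\min_{\mathcal K}F$. For $q\in\mathbb R^n_{\ge0}$, define
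$$\Gamma(q)=\inf_{h>0,\ \lambda\ge0}\Big(|\mathbf M|\sum_iq_i(\mathbf M^{-1})_{ii}\Big)^{1/2}.$$
Here $(\mathbf M^{-1})_{ii}$ is the effective resistance from node $i$ to ground. Thus $\Gamma(p)^2$ is the least popularity-weighted resistance that a unit budget of conductance can achieve.

**Theorem 3.** *Given $T$ independent samples, the average iterate of projected EnEvo has expected excess risk at most $600\,\Gamma(p)/\sqrt T+8\varepsilon/T$.*

*Conversely, suppose that $Tp_i\ge1$ whenever $p_i>0$. Every $\mathcal K$-valued estimator, even one that knows $p$, has expected excess risk at least $c\,\Gamma(p)/\sqrt T$ for some law of the losses. The constant $c>0$ is universal.*

For unit radii and no edges, $\Gamma(p)=\sum_i\sqrt{p_i}$. In the range covered by the theorem, a graph therefore reduces the required number of samples by the factor $(\sum_i\sqrt{p_i})^2/\Gamma(p)^2$, up to universal constants.

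## 3 Comparisons

### 3.1 Overall Comparison

Joint tuning can be polynomially better than either ingredient. Take $k$ disjoint cliques of size $k$, so that $n=k^2$, with very large equal edge weights, unit radii and $d=1$. Each node receives one gradient, in a step of its own. Its magnitude is $1$ in the first clique and $1/k$ elsewhere.

| Preconditioners, tuned in hindsight | Regret guarantee |
|---|---|
| Diagonal ($\lambda=0$), as in AdaGrad | $2\sqrt n-1$ |
| Constant $h$, as in the exact SEvo filter with any $\beta$ and learning rate | at least $\sqrt n$ |
| Unrestricted $h$ and $\lambda$, matched by EnEvo up to a constant | at most $2n^{1/4}$ |

The first entry is the sum of the magnitudes. For the second, $|\mathbf M|\ge k^2h$ and $(\mathbf M^{-1})_{ii}\ge1/(kh)$. For the third, take $\lambda=1$, with $h_i=1$ in the first clique and $h_i=1/k$ elsewhere. Then $|\mathbf M|=2k$, and $\sum_t\mathbf M^{-1}[\mathbf G_t]\to2-1/k$ as the weights grow.

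### 3.2 The Role of the Graph

One might expect Theorem 2 to hold for the intersection of a cube with any ellipsoid. It does not.

**Proposition 2.** *For every $C$ there are $n$ and a positive semidefinite matrix $\mathbf Q$ with the following property. Against $\{x\in[-1,1]^n:\mathbf Q[x]\le1\}$, every algorithm has expected regret greater than $C(1+\mathcal R)$ on some sequence of linear losses.*

## 4 Related Work

**Graph-enhanced optimizers.** SEvo [1] applies the regularization framework of Zhou et al. [12] to updates. Laplacian smoothing of gradients appears earlier in [13]. Online learning on graphs with a fixed Laplacian kernel is studied in [9, 10, 11]. These kernels do not adapt a diagonal part to the observed gradients. Theorem 1 does not conflict with the gradient descent analysis in [1]. It also differs from the counterexamples for plain Adam [14], since it uses a single deterministic loss.

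**Adaptive preconditioning.** AdaGrad competes with the best diagonal or the best full matrix in hindsight [2, 3]. Gupta et al. [5] and Xie et al. [6] unify such results, the latter for all matrix subalgebras. Their analysis needs the best preconditioner to grow monotonically, and [6] reports numerically that this fails already for tridiagonal matrices. Our proof does not track the best preconditioner. Levy and Duchi [8] prove minimax optimality of gradient methods on orthosymmetric, quadratically convex sets and their rotations. The set $\mathcal K$ is generally not of that kind.

The closest work is [7], from which we take the benchmark $\mathcal R$ and the argument for Theorem 2(c). Its general upper bound carries the UMD constant of the dual norm, which is of order $\log n$ already for the graph without edges. Its algorithm needs an oracle for a Burkholder function of that norm.

**Proof techniques.** Tuning a learning rate from the algorithm's own cost goes back at least to [23]. Rule (4) is also related in spirit to Meyerson's facility location rule [15] and to reweighting by electrical flows [17]. Lemma 4 uses dual fitting, in the style of [16]. Lemma 5 uses a matrix-valued Riesz product, in the spirit of Blei's treatment of Grothendieck's inequality [18]. For general intersections of ellipsoids, rounding a semidefinite relaxation loses a logarithmic factor [20].

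## 5 Conclusion and Future Work

Per-node adaptivity and graph smoothing can be combined with only a constant-factor loss on any graph. The smoothing is weighted by the step sizes, and the step sizes are driven by the energy of the smoothed variation. Natural next steps are to learn the radii and the smoothness budget during training, and to allow the graph to change over time.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

**The quadratic.** Choose $s\in\{\pm1\}^n$ with $s_i=1$ and $P_{ij}s_j=-|P_{ij}|$ for $j\ne i$. Then $b=-\mathbf Ps$ has $b_i>0$. Let $q_i=1$ and $q_j=\gamma s_j$ for $j\ne i$, with $\gamma\in(0,1)$ small enough that $\langle q,b\rangle>0$. Put
$$\mathbf H=\frac{qq^\top}{\langle q,b\rangle}+\Big(\mathbf I-\frac{bb^\top}{|b|^2}\Big).$$
Both terms are positive semidefinite and their kernels meet only at zero, so $\mathbf H\succ0$. Also $-\mathbf H\mathbf Ps=\mathbf Hb=q$. The loss is $\frac12\mathbf H[x]$.

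By continuity there is $\delta>0$ such that $\|\Delta-s\|_\infty\le\delta$ implies
$$|q_j|/2\le-s_j(\mathbf H\mathbf P\Delta)_j\le2\quad\text{for all }j. \tag{5}$$

**Divergence.** Let $g_t=\mathbf Hx_t$ and $\bar\eta=\sup_t\eta_t$. Start in the open set where $s_jg_{1,j}>B$ for all $j$, with $B$ to be chosen. We show by induction that $\|\Delta_t-s\|_\infty\le\delta$.

Assume this for all earlier steps, and write $a=s_jg_{t,j}$. By (5), for $0\le k<t$,
$$\max\{B,\ a-2\bar\eta k\}\le s_jg_{t-k,j}\le a.$$
Adam's bias-corrected moments $\hat m_t$ and $\hat v_t$ average $g_{t-k}$ and $g_{t-k}^2$ with weights proportional to $\beta_1^k$ and $\beta_2^k$. The corresponding means of $k$ are at most $\beta_1/(1-\beta_1)$ and $\beta_2/(1-\beta_2)$. A root mean square is at least the mean. Hence both $s_j\hat m_{t,j}$ and $\sqrt{\hat v_{t,j}}$ lie in $[a-c,a]$, where $c$ depends only on $\bar\eta,\beta_1,\beta_2$.

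Since $a\ge B$, the ratio $\Delta_{t,j}=\hat m_{t,j}/\sqrt{\hat v_{t,j}+\epsilon_{\rm Adam}}$ is within $\delta$ of $s_j$ once $B$ is large, uniformly in $t$. This completes the induction. By (5), $s_jg_{t,j}\ge B+\frac12|q_j|\sum_{u<t}\eta_u\to\infty$. No gradient entry ever vanishes, so the moment correction of [1] does not affect the argument.

**The default filter.** It is $\mathbf P=\sum_{l=0}^3\beta^l\tilde{\mathbf A}^l/\sum_{l=0}^3\beta^l$, where $\tilde A_{ij}=w_{ij}/\sqrt{d_id_j}$. Its entries are nonnegative and it fixes the vector $(\sqrt{d_j})_j$. At a node $i$ of maximum degree, therefore, $\sum_jP_{ij}\ge1$.

Let $W_{ij}=w_{ij}/d_i\le\frac12$. The powers of $\mathbf W$ and $\tilde{\mathbf A}$ have the same diagonals. We have $W_{ii}=0$, $(\mathbf W^2)_{ii}\le\frac12$ and $(\mathbf W^3)_{ii}\le\frac12(1-(\mathbf W^2)_{ii})$. So $P_{ii}\le1.75/3.94<\frac12$. ∎

### A.2 Proof of Theorem 2

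The first lemma holds for arbitrary radii.

**Lemma 1.** *$\mathcal B$ is the maximum of $\sum_t\langle\mathbf G_t,\mathbf Z_t\rangle$ subject to*
$$\sum_t|z_{t,i}|^2\le r_i^2\ \text{ for all }i,\qquad\sum_t\mathcal J(\mathbf Z_t)\le1. \tag{6}$$
*Moreover, $\mathcal R\le\mathcal B$.*

*Proof.* Zero is strictly feasible, so Lagrange duality applies. The maximum equals
$$\inf_{h>0,\lambda\ge0}\ |\mathbf M|+\tfrac14\sum_t\mathbf M^{-1}[\mathbf G_t].$$
Restricting to $h>0$ does not change the infimum, since adding $\delta$ to each $h_i$ costs at most $\delta\sum_ir_i^2$. Optimizing the scale of $\mathbf M$ gives $\mathcal B$.

By (2), $\|\mathbf X\|_*^2\le|\mathbf M|\,\mathbf M^{-1}[\mathbf X]$. Apply this to $\mathbf X=\sum_t\xi_t\mathbf G_t$ and take expectations to get $\mathcal R\le\mathcal B$. ∎

In Lemmas 2–5 all radii are $1$. For the final reduction we allow a *grounded* graph. This has an extra node $0$ whose row is fixed at zero. Its edges count in $\mathcal J$ and in the sum over $j$ in (4), and $\mathbf L$ is the $n\times n$ matrix of $\mathcal J$. Lemma 1 remains valid, with the same proof.

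Let $c_t$ be the increase of $\lambda$ in step $t$, and let $\Lambda=\varepsilon+\sum_tc_t$ be its final value.

**Lemma 2.** *We have $|\mathbf M_t-\mathbf M_{t-1}|\le2c_t$, $\ |\mathbf M_T|\le2\Lambda$ and $\mathbf M_t^{-1}[\mathbf G_t]\le c_t$. The preconditioner loop makes at most $T+(n+1)\log_2(n\Lambda/\varepsilon)$ passes in total.*

*Proof.* One application of (4) raises $\sum_ih_i$ by at most $\mathbf M[\mathbf Y]$, which is the increase of $\lambda$. Hence $\sum_ih_i\le\lambda$ at all times, and the first two bounds follow.

Any pass that does not end its step has $\|\mathbf Y\|_{\mathcal K}=1$. It therefore at least doubles some $h_i$ or $\lambda$. During step $t$, $\lambda$ rises by at most $\mathbf M_{t-1}^{-1}[\mathbf G_t]$, so the loop terminates. The count follows because all $n+1$ parameters stay in $[\varepsilon/n,\Lambda]$.

Finally, $c_t$ is the sum of $s^2\mathbf M^{-1}[\mathbf G_t]$ over the passes of step $t$. In these passes $\mathbf M\preceq\mathbf M_t$ and $\sum s^2=1$. ∎

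**Lemma 3.** *Both versions satisfy $\mathrm{Reg}_T\le4\Lambda$. In the projection-free version, the final $\mathbf N$ satisfies $|\mathbf N|\le8\Lambda+3T\mathcal B$.*

*Proof.* By convexity it suffices to bound $\sum_t\langle\mathbf G_t,\mathbf E_t-\mathbf U\rangle$ for $\mathbf U\in\mathcal K$. Write $\mathbf D_t=\mathbf M_t-\mathbf M_{t-1}$. By Lemma 2, every $\mathbf X$ satisfies
$$\langle\mathbf G_t,\mathbf X\rangle-\tfrac14\mathbf M_t[\mathbf X]\le c_t. \tag{7}$$

*Projected version.* Optimality of $\mathbf E_{t+1}$ gives
$$\langle\mathbf G_t,\mathbf E_{t+1}-\mathbf U\rangle\le\tfrac14\big(\mathbf M_t[\mathbf U-\mathbf E_t]-\mathbf M_t[\mathbf U-\mathbf E_{t+1}]-\mathbf M_t[\mathbf E_t-\mathbf E_{t+1}]\big).$$
Add (7) with $\mathbf X=\mathbf E_t-\mathbf E_{t+1}$ and sum over $t$. By (2) and $\|\mathbf U-\mathbf E_t\|_{\mathcal K}\le2$, the total is at most
$$\sum_tc_t+\tfrac14\Big(\mathbf M_0[\mathbf U]+\sum_t\mathbf D_t[\mathbf U-\mathbf E_t]\Big)\le\Lambda+|\mathbf M_T|\le3\Lambda.$$
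The same proof applies if we project onto, and compete with, a closed convex subset of $\mathcal K$ that contains zero.

*Projection-free version.* Let $\Theta$ be the current sum of the gradients. Define
$$\Phi=\max_{\mathbf X}\big\{-\langle\Theta,\mathbf X\rangle-\tfrac12\mathbf N[\mathbf X]\big\}=\tfrac12\mathbf N^{-1}[\Theta],\qquad\Psi=\Phi+\tfrac12|\mathbf N|.$$
Initially $\Psi=\varepsilon$. By (2), $-\langle\Theta,\mathbf U\rangle\le\Psi$ at all times.

A doubling replaces $\mathbf N$ by $\mathbf N+\mathbf D$. Here $0\preceq\mathbf D\preceq\mathbf N$, and $\mathbf D[\mathbf X]\ge2|\mathbf D|$ for $\mathbf X=-\mathbf N^{-1}\Theta$. The inequality $1/(1+x)\le1-x/2$ on $[0,1]$ gives
$$(\mathbf N+\mathbf D)^{-1}\preceq\mathbf N^{-1}-\tfrac12\mathbf N^{-1}\mathbf D\mathbf N^{-1}.$$
So $\Psi$ changes by at most $-\frac14\mathbf D[\mathbf X]+\frac12|\mathbf D|\le0$. Since $|\mathbf N|\le2\Psi$, the doubling loop terminates.

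Next consider adding $\mathbf G_t$ to $\Theta$ and $\mathbf D_t$ to $\mathbf N$. Before this change the maximizer is $\mathbf E_t$, and $\mathbf N\succeq\mathbf M_{t-1}$. In terms of the old $\Phi$ and $\mathbf N$, the new value of $\Phi$ is
$$\max_{\mathbf X}\big\{\Phi-\tfrac12\mathbf N[\mathbf X-\mathbf E_t]-\langle\mathbf G_t,\mathbf X\rangle-\tfrac12\mathbf D_t[\mathbf X]\big\}.$$
Use $\mathbf D_t[\mathbf X]\ge\frac12\mathbf D_t[\mathbf X-\mathbf E_t]-\mathbf D_t[\mathbf E_t]$ and then (7). The maximum is at most
$$\Phi-\langle\mathbf G_t,\mathbf E_t\rangle+c_t+\tfrac12\mathbf D_t[\mathbf E_t].$$
As $\|\mathbf E_t\|_{\mathcal K}^2\le2$, the last term is at most $2c_t$. Also $\frac12|\mathbf N|$ rises by at most $c_t$. Summing over $t$, the final potential satisfies
$$\Psi\le4\Lambda-\sum_t\langle\mathbf G_t,\mathbf E_t\rangle.$$
This proves the regret bound. The bound on $|\mathbf N|$ follows from $|\mathbf N|\le2\Psi$, because $\|\mathbf G_t\|_*\le\mathcal B$ by Lemma 1. ∎

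The next lemma is the core of the proof.

**Lemma 4.** $\Lambda\le\max\{2\varepsilon,\ 25\,\mathcal B\}$.

*Proof.* Assume $\Lambda>2\varepsilon$. Number the passes of the preconditioner loop $k=1,\dots,m$. Pass $k$ belongs to step $t(k)$ and uses $s_k$ and $\mathbf Y_k\in\mathcal K$. Let $\mathbf H_k=\operatorname{diag}(h_k)+\lambda_k\mathbf L$ be the preconditioner after this pass, with $\mathbf H_0=\mathbf M_0$. Then $\mathbf H_{k-1}\mathbf Y_k=s_k\mathbf G_{t(k)}$.

**Step 1: keep the last half of the energy.** Let $\tau\ge1$ be the first index with $\lambda_\tau\ge\Lambda/2$. All sums over $k$ below run from $\tau$ to $m$. Then
$$C:=\sum_k\mathbf H_{k-1}[\mathbf Y_k]=\Lambda-\lambda_{\tau-1}\ge\Lambda/2,\qquad\sum_k\mathcal J(\mathbf Y_k)\le2. \tag{8}$$
For the second bound, use $\mathcal J(\mathbf Y_\tau)\le1$, and $\mathcal J(\mathbf Y_k)\le(\lambda_k-\lambda_{k-1})/(\Lambda/2)$ for $k>\tau$.

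**Step 2: build a dual solution.** For every node, including the ground, put
$$\rho_{k,i}=\sqrt{1-|y_{k,i}|^2/36},\qquad\sigma_{k,i}=1-\rho_{k,i}=\frac{|y_{k,i}|^2}{36(1+\rho_{k,i})}\le\frac{|y_{k,i}|^2}{70}.$$
Define unit vectors of growing dimension by
$$\zeta_{\tau-1,i}=1\in\mathbb R,\qquad\zeta_{k,i}=\big(\rho_{k,i}\,\zeta_{k-1,i},\ y_{k,i}/6\big).$$
Thus $\zeta_{k,i}$ consists of one scalar followed by blocks $z^{(k)}_{l,i}\in\mathbb R^d$ for $\tau\le l\le k$. Let $\mathbf Z_l^{(k)}$ be the matrix with these rows. At the ground all blocks vanish.

We use the identity
$$|a\zeta-b\zeta'|^2=ab\,|\zeta-\zeta'|^2+(a-b)^2\qquad\text{for unit vectors }\zeta,\zeta'. \tag{9}$$
For an edge $e=\{i,j\}$, put
$$\delta_{k,e}=|\zeta_{k,i}-\zeta_{k,j}|^2,\qquad\kappa_{k,e}=(\rho_{k,i}-\rho_{k,j})^2+\tfrac1{36}|y_{k,i}-y_{k,j}|^2.$$
By (9), $\delta_{k,e}=\rho_{k,i}\rho_{k,j}\delta_{k-1,e}+\kappa_{k,e}$. Since $\delta_{\tau-1,e}=0$, summing gives
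$$\delta_{m,e}+\sum_k(1-\rho_{k,i}\rho_{k,j})\,\delta_{k-1,e}=\sum_k\kappa_{k,e}. \tag{10}$$
The function $\sqrt{1-x^2}$ is $35^{-1/2}$-Lipschitz on $[0,1/6]$. Hence $\kappa_{k,e}\le|y_{k,i}-y_{k,j}|^2/35$, and (8) gives
$$\sum_ew_e\sum_k\kappa_{k,e}\le2/35. \tag{11}$$
It follows that $\sum_l|z^{(m)}_{l,i}|^2\le1$ and $\sum_l\mathcal J(\mathbf Z_l^{(m)})\le\sum_ew_e\delta_{m,e}\le1$.

Now merge the passes of each step, setting $\mathbf Z_t=\sum_{l\ge\tau:\,t(l)=t}s_l\mathbf Z^{(m)}_l$. Within a step $\sum s_l^2\le1$, so these matrices satisfy (6) by Cauchy–Schwarz. Lemma 1 gives $\mathcal B\ge\Pi_m$, where
$$\Pi_k=\sum_{l=\tau}^k\langle\mathbf H_{l-1}\mathbf Y_l,\ \mathbf Z_l^{(k)}\rangle,\qquad\Pi_{\tau-1}=0.$$

**Step 3: bound the cost of shrinking.** Pass $k$ appends $\mathbf Y_k/6$ and multiplies row $i$ of each earlier block by $1-\sigma_{k,i}$. Therefore
$$\Pi_k-\Pi_{k-1}=\tfrac16\mathbf H_{k-1}[\mathbf Y_k]-a_k-b_k,$$
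where
$$a_k=\sum_{i=1}^n\sigma_{k,i}\sum_{l=\tau}^{k-1}h_{l-1,i}\,\langle y_{l,i},z^{(k-1)}_{l,i}\rangle,$$
$$b_k=\sum_{e=\{i,j\}}w_e\sum_{l=\tau}^{k-1}\lambda_{l-1}\big\langle y_{l,i}-y_{l,j},\ \sigma_{k,i}z^{(k-1)}_{l,i}-\sigma_{k,j}z^{(k-1)}_{l,j}\big\rangle.$$
We bound both in terms of
$$W:=\sum_k\sum_{i=1}^n\sigma_{k,i}h_{k-1,i}\le C/70.$$

*Node terms.* The node part of (4) gives $\sum_{l<k}h_{l-1,i}|y_{l,i}|^2\le h_{k-1,i}$. Since $h$ is nondecreasing, $\sum_{l<k}h_{l-1,i}^2|y_{l,i}|^2\le h_{k-1,i}^2$. Cauchy–Schwarz and $|\zeta_{k-1,i}|=1$ now give $\sum_ka_k\le W$.

*Edge terms.* Put
$$q_{k,e}=w_e\sum_{l=\tau}^{k-1}\lambda_{l-1}|y_{l,i}-y_{l,j}|^2,\qquad\bar\sigma_{k,e}=\tfrac12(\sigma_{k,i}+\sigma_{k,j}).$$
The edge part of (4) gives $\frac12\sum_{e\ni i}q_{k,e}\le h_{k-1,i}$ for $i\ge1$. As $\sigma_{k,0}=0$, we obtain
$$\sum_{k,e}q_{k,e}\bar\sigma_{k,e}\le W. \tag{12}$$

Fix $k$ and $e$, and drop these indices from $\rho$, $\sigma$, $\bar\sigma$ and $\kappa$. First,
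$$\sigma_i\sigma_j\le\bar\sigma\max\{\sigma_i,\sigma_j\}\le\bar\sigma(1-\rho_i\rho_j).$$
Second, the point $(\rho_i,y_{k,i}/6)$ is at distance $\sqrt{2\sigma_i}$ from $(1,0)$, and at distance $\sqrt\kappa$ from $(\rho_j,y_{k,j}/6)$. The triangle inequality gives $2(\sqrt{\sigma_i}-\sqrt{\sigma_j})^2\le\kappa$. Since $(\sqrt{\sigma_i}+\sqrt{\sigma_j})^2\le4\bar\sigma$, we get $(\sigma_i-\sigma_j)^2\le2\bar\sigma\kappa$. By (9), these two bounds yield
$$|\sigma_i\zeta_{k-1,i}-\sigma_j\zeta_{k-1,j}|^2\le\bar\sigma_{k,e}\,\omega_{k,e},\qquad\omega_{k,e}:=(1-\rho_i\rho_j)\delta_{k-1,e}+2\kappa_{k,e}.$$
By (10) and (11), $\sum_{k,e}w_e\omega_{k,e}\le6/35$.

Apply Cauchy–Schwarz over $l$, using $\lambda_{l-1}\le\Lambda$, and then over $(k,e)$. With (12) and $\Lambda\le2C$, this gives
$$\sum_kb_k\le\sum_{k,e}\sqrt{q_{k,e}\bar\sigma_{k,e}}\,\sqrt{\Lambda w_e\omega_{k,e}}\le\sqrt{W\cdot\frac{6\Lambda}{35}}\le\frac{\sqrt6}{35}\,C.$$

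**Step 4: conclude.** Summing the increments,
$$\mathcal B\ge\Pi_m\ge\Big(\frac16-\frac1{70}-\frac{\sqrt6}{35}\Big)C\ge0.08\,C\ge\frac\Lambda{25}.\qquad∎$$

**Lemma 5.** $\mathcal B\le10\,\mathcal R$.

*Proof.* Let $\mathbf Z_1,\dots,\mathbf Z_T$ attain the maximum in Lemma 1. For $z\in\mathbb R^d$, let
$$\mathbf A(z)=\begin{pmatrix}0&-z^\top\\ z&0\end{pmatrix}.$$
This matrix is antisymmetric and has operator norm $|z|$. In $\mathbb R^{1+d}$, define
$$v_{0,i}=(1,0),\qquad v_{t,i}=\big(\mathbf I+\xi_t\mathbf A(z_{t,i})\big)v_{t-1,i}.$$
Let $u_i$ consist of the last $d$ coordinates of $v_{T,i}$, and let $\mathbf U$ have rows $u_i$. At the ground, $u_0=0$. Expanding the product shows that $\mathbb E[\xi_tu_i]=z_{t,i}$.

By antisymmetry, $|v_{t,i}|^2\le(1+|z_{t,i}|^2)|v_{t-1,i}|^2$. Hence $|v_{t,i}|^2\le\mathrm e$ for all $t$ and $i$. The difference $f_t=v_{t,i}-v_{t,j}$ satisfies
$$f_t=f_{t-1}+\xi_t\big(\mathbf A(z_{t,i})f_{t-1}+\mathbf A(z_{t,i}-z_{t,j})v_{t-1,j}\big).$$
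Therefore
$$\mathbb E|f_t|^2\le(1+2|z_{t,i}|^2)\,\mathbb E|f_{t-1}|^2+2\mathrm e\,|z_{t,i}-z_{t,j}|^2.$$
Iterating gives $\mathbb E|f_T|^2\le2\mathrm e^3\sum_t|z_{t,i}-z_{t,j}|^2$. Thus $\mathbb E\,\mathcal J(\mathbf U)\le2\mathrm e^3$, and $\mathbb E\|\mathbf U\|_{\mathcal K}^2\le\mathrm e+2\mathrm e^3<43$.

In any normed space, $\mathbb E\|\sum_t\xi_tx_t\|^2\le2(\mathbb E\|\sum_t\xi_tx_t\|)^2$ [19]. Cauchy–Schwarz now gives
$$\mathcal B=\mathbb E\Big\langle\sum_t\xi_t\mathbf G_t,\mathbf U\Big\rangle\le\sqrt{86}\,\mathcal R.\qquad∎$$

We now return to arbitrary radii.

**Lemma 6.** *There is an invertible $\mathbf S\in\mathbb R^{n\times n}$ such that $\mathbf Z\mapsto\mathcal J(\mathbf S\mathbf Z)$ is the smoothness functional of a grounded graph. For any number of columns, the unit-radius class $\mathcal K'$ of that graph satisfies $\mathcal K\subseteq\mathbf S\mathcal K'\subseteq6\mathcal K$.*

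*Proof.* The constraint on $\mathcal J$ is the same in $\mathcal K$ and $\mathbf S\mathcal K'$, so only the row bounds need comparing. We may treat each connected component separately.

Give node $i$ the level $\lceil\log_2r_i\rceil$, and let $V_k$ be the set of nodes of level at most $k$. For each occupied level $k$, define $\mathbf X^{(k)}$ by three conditions:

- its row $i$ is $\frac32\,2^kz_i$ for nodes of level $k$;
- it vanishes on $V_{k-1}$;
- it is harmonic outside $V_k$, meaning that $\mathbf L\mathbf X^{(k)}$ vanishes there.

Set $\mathbf S\mathbf Z=\sum_k\mathbf X^{(k)}$. When the nodes are ordered by level, $\mathbf S$ is triangular with a positive diagonal, so it is invertible.

For $k<k'$, the matrix $\mathbf X^{(k')}$ vanishes on $V_k$, while $\mathbf L\mathbf X^{(k)}$ vanishes outside $V_k$. Hence $\mathcal J(\mathbf S\mathbf Z)=\sum_k\mathcal J(\mathbf X^{(k)})$. The $k$-th term is the quadratic form of the Schur complement of $\mathbf L$ onto $V_k$, which is again a graph Laplacian [22]. Fixing the rows in $V_{k-1}$ at zero merges those nodes into the ground. This proves the first claim.

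The values of a harmonic extension are convex combinations of its boundary values. If all $|z_j|\le1$ and $i$ has level $k$, then
$$|(\mathbf S\mathbf Z)_i|\le\tfrac32\sum_{k'\le k}2^{k'}\le3\cdot2^k\le6r_i.$$
Conversely, suppose $\mathbf S\mathbf Z\in\mathcal K$. The sum $\sum_{k'<k}\mathbf X^{(k')}$ is the harmonic extension of $\mathbf S\mathbf Z$ from $V_{k-1}$, or zero if that set is empty. Its rows have norm at most $2^{k-1}$. So $\frac32\,2^k|z_i|\le2^k+2^{k-1}$, that is, $|z_i|\le1$. ∎

**Proof of Theorem 2.** For unit radii, Lemmas 3 and 4 give (a) with constant $100$. Lemmas 1 and 5 give (b) with constant $10$.

For (d), Lemma 2 counts the solves with $\mathbf M$. Each solve with $\mathbf N$ after the first in a step follows a doubling of at least one of $n+1$ parameters. These start at $\varepsilon/n$ or more. By Lemmas 3 and 4, they end at $O(\varepsilon+T\mathcal B)$.

For general radii, run Algorithm 1 on the graph of Lemma 6 with gradients $\mathbf S^\top\mathbf G_t$, and output $\mathbf S$ times its iterate. In the projected version, project onto $\mathbf S^{-1}\mathcal K\subseteq\mathcal K'$, so that the output stays in $\mathcal K$. Let $\mathcal R'$ and $\mathcal B'$ be the new benchmarks. Lemma 6 gives $\mathcal R'\le6\mathcal R$. Applied to the $n\times Td$ matrices $(\mathbf Z_1,\dots,\mathbf Z_T)$ in Lemma 1, it also gives $\mathcal B\le\mathcal B'\le6\mathcal B$. Parts (a), (b) and (d) follow.

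For (c), draw the signs uniformly. Since $\xi_t$ is independent of $\mathbf E_t$, the algorithm's expected loss is zero. The best loss in $\mathcal K$ has expectation $-\mathcal R$. So some choice of signs gives expected regret at least $\mathcal R$. ∎

### A.3 Proof of Theorem 3

The function $\Gamma$ is nondecreasing and satisfies $\Gamma(aq)=\sqrt a\,\Gamma(q)$. It is concave, being an infimum of concave functions.

**Upper bound.** Each $\mathbf G_t$ is supported on one row, of norm at most $1$. Hence $\mathcal B\le\Gamma(q)$, where $q_i$ counts the samples at node $i$. By Jensen's inequality, $\mathbb E\,\mathcal B\le\sqrt T\,\Gamma(p)$. Each $\mathbf E_t$ is independent of sample $t$, and $F$ is convex. So the average iterate has expected excess risk at most $\mathbb E\,\mathrm{Reg}_T/T$. Now apply Theorem 2(a).

**Lower bound.** Fix a unit vector $v\in\mathbb R^d$. For $a\in\mathbb R^n$, apply Theorem 2(b) to the $n$ gradients whose $i$-th member has the single row $a_iv$ at node $i$. With entrywise products and squares, this gives
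$$\Gamma(a^2)/60\le\mathbb E_\xi\|(\xi\odot a)v^\top\|_*\le\Gamma(a^2). \tag{13}$$

Let $\delta=1/240$, and let $\mu_i=\delta/\sqrt{Tp_i}\le\delta$ when $p_i>0$. Draw hidden independent uniform signs $\xi_i$. A sample at node $i$ has the loss $\ell(x)=-z\langle v,x\rangle$, where $z\in\{\pm1\}$ has mean $\xi_i\mu_i$. Then
$$F(\mathbf X)=-\sum_i\xi_ia_i\langle v,x_i\rangle,\qquad a_i=\delta\sqrt{p_i/T}.$$
By (13), $\mathbb E[-\min_{\mathcal K}F]\ge\delta\,\Gamma(p)/(60\sqrt T)$.

Nodes with $p_i=0$ have $a_i=0$ and can be ignored. For the others, let $Z_i$ be the sum of the observed values of $z$ at node $i$. By Bayes' rule,
$$m_i:=\mathbb E[\xi_i\mid\text{data}]=\tanh(Z_i\operatorname{artanh}\mu_i).$$
We have $\mathbb EZ_i^2\le Tp_i+(Tp_i\mu_i)^2=Tp_i(1+\delta^2)$ and $\operatorname{artanh}\mu_i\le\mu_i/(1-\delta^2)$. Hence $\mathbb Em_i^2\le4\delta^2$.

Flipping $\xi_i$ together with all observations at node $i$ preserves the joint law and flips only $m_i$. The law of $m$ is therefore invariant under sign changes. For any estimator $\hat{\mathbf E}\in\mathcal K$, (13) and concavity give
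$$\mathbb E[-F(\hat{\mathbf E})]\le\mathbb E\|(m\odot a)v^\top\|_*\le\mathbb E\,\Gamma(m^2\odot a^2)\le2\delta^2\,\Gamma(p)/\sqrt T.$$
Averaged over $\xi$, the expected excess risk is at least
$$\Big(\frac{\delta}{60}-2\delta^2\Big)\frac{\Gamma(p)}{\sqrt T}=\frac{\Gamma(p)}{28800\sqrt T}.$$
Some choice of $\xi$ attains at least this average. ∎

### A.4 Proofs of Proposition 1 and Proposition 2

**Proposition 1.** Let $C$ be the Lipschitz constant of the gradient. Since $\langle\mathbf G_t,\mathbf Y\rangle\ge\mathbf M[\mathbf Y]$, we have
$$\mathcal L(\mathbf E_{t+1})-\mathcal L(\mathbf E_t)\le-\eta\mathbf M[\mathbf Y]+\frac{C\eta^2}2\|\mathbf Y\|_F^2\le-\frac\eta2\mathbf M[\mathbf Y]+\frac{C\eta^2}2\sum_{i:\,h_i<C\eta}|y_i|^2.$$
Each step multiplies $h_i$ by at least $1+|y_i|^2\ge2^{|y_i|^2}$. The last sum therefore has a finite total over all steps. Since $\mathcal L$ is bounded below, $\sum_t\mathbf M[\mathbf Y]<\infty$. So $\lambda$ and $h$ stay bounded.

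Each step in which $\mathbf Y$ is rescaled doubles one of these parameters, so there are only finitely many such steps. In every other step, $\|\mathbf G_t\|_F^2=\|\mathbf M\mathbf Y\|_F^2\le\|\mathbf M\|_2\,\mathbf M[\mathbf Y]$, which is summable. ∎

**Proposition 2.** We embed the classical binary search adversary for experts. Let $\mathcal K_0$ be the unit $\ell_1$ ball with coordinates indexed by $\{0,1\}^k$. Draw $a\in\{0,1\}^k$ uniformly. For $t\le k$, set $g_t(b)=0$ unless $b$ agrees with $a$ in the first $t-1$ bits. In that case, set $g_t(b)=-1$ if $b_t=a_t$, and $g_t(b)=1$ otherwise.

Given the past, $g_t$ has a symmetric law, so every algorithm has expected loss zero. The vertex indexed by $a$ has loss $-k$. Hence some $a$ forces expected regret at least $k$. On the other hand, for every $b$ the sequence $(g_t(b))_t$ is a run of $-1$'s, followed by at most one $+1$ and then zeros. Doob's inequality gives
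$$\mathcal R\le1+\mathbb E\max_{j\le k}\Big|\sum_{t\le j}\xi_t\Big|\le1+2\sqrt k.$$

Map $u$ to $(\langle s,u\rangle)_s$, where $s$ ranges over all sign vectors. This identifies $\mathcal K_0$ with the intersection of a cube and a subspace $V$. Extend the losses by zero on $V^\perp$, and let $\mathbf Q$ be $\gamma$ times the orthogonal projection onto $V^\perp$. As $\gamma\to\infty$, the compact sets $\{x\in[-1,1]^n:\mathbf Q[x]\le1\}$ decrease to the image of $\mathcal K_0$, so their support functions converge. For large $\gamma$, all $2^k$ sequences have $\mathcal R\le2+2\sqrt k$, while the regret lower bound $k$ still holds. Taking $k$ large finishes the proof. ∎

## Appendix B. Limitations

The results are theoretical, and we report no experiments. The optimality statements concern convex losses with given radii and a given smoothness budget. For nonconvex losses we prove only Proposition 1, which uses exact gradients. Theorem 1 is a worst-case statement without weight decay and does not dispute the empirical gains reported in [1].

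The analysis assumes exact linear solves. The additive term in Theorem 2(d) is negligible only when $T$ exceeds $n$ by a logarithmic factor. Unequal radii require Schur complements, which may be dense. The projection-free iterates may leave $\mathcal K$ by a constant factor. We have not optimized the constants.
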